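# Epi-convergence of Euler discretizations for Bolza problems with discontinuous and unbounded data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Mosco epi-convergence in $W^{1,2}$ of Euler discretizations of the generalized Bolza problem. The main theorem constructs recovery sequences for the unmodified scheme when the integrand is nonnegative, extended-real-valued, convex in the velocity, and only Borel measurable in the state. It allows arbitrary closed time-independent state constraints and imposes no upper growth at large velocities. It requires a pointwise bound for small velocities with finite travel time along the arc, a Lipschitz-type dependence on time, and either a free right endpoint or room to speed the arc up. None of these three conditions can be omitted. A second theorem contains both upper epi-convergence theorems of Mordukhovich and Pennanen. For possibly unbounded sub-Lipschitz differential inclusions it gives the sharp order, in the step $h$, of the perturbation of endpoint and state constraints: $h$ for convex velocity sets and $\sqrt h$ in general. Finally, if the point at which the integrand is evaluated may also move, a vanishing tolerance of order at least $\sqrt h$ yields Mosco convergence for every lower semicontinuous integrand that is convex in the velocity and has a subquadratic lower bound. This order is also sharp.

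**Keywords** Generalized problem of Bolza · Euler scheme · Mosco epi-convergence · Discontinuous integrands · State constraints

## 1 Introduction and problem formulation

Let $\varphi\colon\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ be proper and lower semicontinuous (l.s.c.), and let $f\colon\mathbb R^n\times\mathbb R^n\times[a,b]\to(-\infty,\infty]$ be Borel. The *generalized Bolza problem* is to minimize

$$J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),\dot x(t),t)\,dt\tag{1.1}$$

over $X:=W^{1,2}([a,b];\mathbb R^n)$, with the convention $\infty-\infty=\infty$. Infinite values encode endpoint constraints, state constraints, and differential inclusions.

For $k\in\mathbb N$ put $h=h_k:=(b-a)/k$, $t_j:=a+jh$, and $I_j:=[t_j,t_{j+1})$. Let $X^k$ be the space of polygons on this grid. For $x\in X^k$ write $x_j:=x(t_j)$ and $v_j:=(x_{j+1}-x_j)/h$. The *Euler discretization* of (1.1) is

$$J^k[x]:=\varphi(x_0,x_k)+h\sum_{j=0}^{k-1}f(x_j,v_j,t_j).\tag{1.2}$$

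All discrete functionals equal $\infty$ outside $X^k$. We represent the integrand as

$$f(x,v,t)=f_0(x,v,t)+g(x,v,t)+\delta(x;C(t)).\tag{1.3}$$

Here $\delta$ is the indicator function, $C(\cdot)$ has closed graph, and $g$ is Borel with values in $(-\infty,\infty]$. The term $f_0$ is real-valued and Borel, and for each $R$ there is $\gamma_R$ such that $f_0\le\gamma_R(1+|v|^2)$ when $|x|\le R$. The choice $f_0=0$, $C\equiv\mathbb R^n$ is always possible.

We also consider two schemes with a *tolerance* $\eta\ge0$. Put $\varphi_\eta(x_a,x_b):=\inf\{\varphi(x_a,y):|y-x_b|\le\eta\}$, and let $\mathbb B$ be the closed unit ball. Define

$$\begin{aligned}J^k_\eta[x]&:=\varphi_\eta(x_0,x_k)+h\sum_{j=0}^{k-1}\big[(f_0+g)(x_j,v_j,t_j)+\delta(x_j;C(t_j)+\eta\mathbb B)\big],\\ \widetilde J^k_\eta[x]&:=\varphi_\eta(x_0,x_k)+h\sum_{j=0}^{k-1}\inf\{f(y,v_j,\tau):|y-x_j|\le\eta,\ \tau\in[t_j,t_{j+1}]\}.\end{aligned}\tag{1.4}$$

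The first keeps the dynamics exact, and $J^k_0=J^k$. The second also lets the evaluation point move.

Functionals $\mathcal J^k$ *Mosco epi-converge* to $J$ if at each $x\in X$

$$\liminf_{k\to\infty}\mathcal J^k[x^k]\ge J[x]\quad\text{for all }x^k\to x\text{ weakly in }X,\tag{1.5}$$

$$\limsup_{k\to\infty}\mathcal J^k[x^k]\le J[x]\quad\text{for some }x^k\to x\text{ strongly in }X.\tag{1.6}$$

Under weak equicoercivity this implies convergence of optimal values [2].

Mordukhovich and Pennanen [13] proved (1.5) for $J^k$ under convexity in $v$ and a lower growth condition. They proved (1.6) in two cases:

- a bounded Lipschitz differential inclusion with a free right endpoint and no state constraints [13, Theorem 3.1];
- arbitrary endpoint and state constraints with a convex function $g=g(v)$ [13, Theorem 3.3].

In both cases all other dependence on the state enters through a continuous $f_0$ of quadratic upper growth. In [13, Remark 3.2] they asked for efficient estimates of the endpoint perturbations that ensure (1.6).

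The strong approximation theorem of [12], on which [13] relies, was extended to continuous one-sided Lipschitz inclusions in [6] and, for the implicit scheme, in [14]. Uniform $O(h)$ estimates for bounded Lipschitz inclusions are known in the convex case [7] and the nonconvex case [16]. State constraints were treated in [3] under an inward pointing condition and in [15] by enlarging the dynamics. All these results assume that the dynamics is continuous in the state.

Discontinuous integrands do appear in work on the Lavrentiev phenomenon [1,10,11], from which we borrow the idea of gaining time on one part of an arc and spending it on another. That work produces Lipschitz arcs, which need not be Euler polygons, and assumes a locally uniform bound on the integrand for small velocities. Decoupling the state from the velocity, as in $\widetilde J^k_\eta$, goes back to Ball and Knowles [4], whose convergence result gives no explicit relation between the mesh and the tolerance.

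Our *main result*, Theorem 3.3, proves (1.6) for the unmodified scheme under conditions (A1)–(A3) below, which involve no continuity in the state. It covers state-dependent velocity constraints together with fixed endpoints and arbitrary closed time-independent state constraints. Even locally uniform bounds are unnecessary, thanks to a step-counting estimate (Lemma 3.2). We know of no earlier convergence theorem for (1.2) of this kind.

Section 2 records the lower relation (1.5) for all three schemes. Section 3 contains the main theorem, its consequences, and examples showing that its conditions are needed. In Section 4 we extend both upper theorems of [13], answer the question in [13, Remark 3.2] for sub-Lipschitz inclusions, and determine the tolerances for which $\widetilde J^k_\eta$ converges under the assumptions of Section 2 alone.

## 2 Lower epi-convergence of the discrete schemes

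We use the following condition on an integrand.

**(L)** $f$ is l.s.c. and convex in $v$, and for all $R,\varepsilon>0$ the function $f+\varepsilon|v|^2$ is bounded below on $\{|x|\le R\}$.

The next statement is a minor variant of [13, Theorem 2.2].

**Theorem 2.1** (lower epi-convergence) *Let $\eta_k\to0$. If $f$ satisfies* (L), *then* (1.5) *holds for $J^k$ and $\widetilde J^k_{\eta_k}$. If $f_0+g$ satisfies* (L), *then* (1.5) *holds for $J^k_{\eta_k}$.*

*Proof* We use Ioffe's theorem [8] in the following form. If $\Phi(u,v)\in[0,\infty]$ is l.s.c. and convex in $v$, then $\int\Phi(u,v)\,dt$ is sequentially l.s.c. under strong $L^1$ convergence of $u$ and weak $L^1$ convergence of $v$.

Let $x^k\to x$ weakly, and hence uniformly. Let $y^k\to x$ and $\tau^k\to\mathrm{id}$ uniformly, where $y^k$ and $\tau^k$ are step functions. Apply Ioffe's theorem with $u=(y,\tau)$ to $f+\varepsilon|v|^2+\text{const}$, restricted to a large closed ball in $y$. Since $\|\dot x^k\|_2$ is bounded, letting $\varepsilon\downarrow0$ gives

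$$\liminf_k\int_a^bf(y^k,\dot x^k,\tau^k)\,dt\ge\int_a^bf(x,\dot x,t)\,dt.\tag{2.1}$$

Lower semicontinuity of $\varphi$ gives $\liminf_k\varphi_{\eta_k}(x^k(a),x^k(b))\ge\varphi(x(a),x(b))$.

We may pass to a subsequence on which the discrete values are finite. For $J^k$, use (2.1) with $(y^k,\tau^k)=(x^k_j,t_j)$ on $I_j$. For $\widetilde J^k_{\eta_k}$, use points attaining the infima in (1.4) to within $1/k$. For $J^k_{\eta_k}$, apply (2.1) to $f_0+g$. In that case $x^k_j\in C(t_j)+\eta_k\mathbb B$, so the closed graph of $C$ gives $x(t)\in C(t)$ for all $t$. □

## 3 Upper epi-convergence of the unperturbed scheme

Call $\bar x\in X$ *admissible* if the following hold:

- $\varphi(\bar x(a),\bar x(b))<\infty$, and $\bar x(t)\in C(t)$ for all $t$;
- $G(t):=g(\bar x(t),\dot{\bar x}(t),t)$ is integrable;
- $f_0$ is upper semicontinuous (u.s.c.) at $(\bar x(t),\dot{\bar x}(t),t)$ for a.e. $t$.

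Suppose that $f_0+g$ satisfies (L), that $f_0$ is u.s.c., and that $|f_0|\le\gamma_R(1+|v|^2)$ for $|x|\le R$. Then every arc with $J<\infty$ is admissible, so (1.6) at admissible arcs gives full Mosco convergence.

The first lemma disposes of $f_0$.

**Lemma 3.1** (the regular part of the integrand) *If $\bar x$ is admissible and $x^k\in X^k$ converge strongly to $\bar x$, then*

$$\limsup_k h\sum_j f_0(x^k_j,v^k_j,t_j)\le\int_a^bf_0(\bar x,\dot{\bar x},t)\,dt.$$

*Proof* Take a subsequence that realizes the upper limit and has $\dot x^k\to\dot{\bar x}$ a.e. Apply Fatou's lemma to the nonnegative step functions $\gamma_R(1+|v^k_j|^2)-f_0(x^k_j,v^k_j,t_j)$, and use $\|\dot x^k\|_2\to\|\dot{\bar x}\|_2$. □

The second lemma bounds the number of Euler steps needed to follow a curve under a speed limit that has no positive lower bound.

**Lemma 3.2** (counting steps under a discontinuous speed limit) *Let $y\colon[p,q]\to\mathbb R^n$ be absolutely continuous, let $\varrho\colon[p,q]\to(0,1]$ be Borel with $|\dot y|/\varrho$ integrable, and let $h>0$. Then there are points $p=s_0<\dots<s_m=q$ such that $|y(s_{i+1})-y(s_i)|\le h\varrho(s_i)$ for all $i<m$ and*

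$$m\le1+\log\frac1{\varrho(p)}+\frac eh\int_p^q\frac{|\dot y|}{\varrho}\,dt.$$

*Proof* Suppose $s_i$ has been chosen. If $\int_{s_i}^q|\dot y|\le h\varrho(s_i)$, put $s_{i+1}:=q$ and stop. Otherwise take $s'<q$ with $\int_{s_i}^{s'}|\dot y|=h\varrho(s_i)$, and set $U(s):=\frac eh\int_{s_i}^s|\dot y|/\varrho$. We claim that

$$\varrho(s)\ge\varrho(s_i)\,e^{1-U(s)}\quad\text{for some }s\in(s_i,s'].\tag{3.1}$$

If not, then $\dot Ue^{-U}\ge|\dot y|/(h\varrho(s_i))$ a.e. on $(s_i,s']$. Integration gives $1-e^{-U(s')}\ge1$, which is impossible.

Let $s_{i+1}$ be a point satisfying (3.1). After $i$ such steps, taking logarithms and summing yields

$$0\ge\log\varrho(s_i)\ge\log\varrho(p)+i-\frac eh\int_p^q\frac{|\dot y|}\varrho\,dt.$$

Hence the process stops within the stated number of steps. □

**Theorem 3.3** (upper epi-convergence for integrands discontinuous in the state) *Let $\bar x$ be admissible and put $\Gamma:=\bar x([a,b])$. Suppose that $\Gamma\subset C(t)$ for all $t$, and that $g(y,\cdot,t)$ is nonnegative and convex for all $y\in\Gamma$ and $t\in[a,b]$. Assume also the following.*

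**(A1)** *There are $M<\infty$ and a Borel function $\rho\colon[a,b]\to(0,1]$ such that $|\dot{\bar x}|/\rho$ is integrable and*

$$g(\bar x(t),v,s)\le M\quad\text{whenever }t,s\in[a,b],\ |v|\le\rho(t).$$

**(A2)** *There are $\kappa\ge0$ and a nondecreasing $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that, for all $y\in\Gamma$, $v\in\mathbb R^n$, and $s,t\in[a,b]$,*

$$g\Big(y,\frac v{1+\kappa|s-t|},s\Big)\le g(y,v,t)+\omega(|s-t|)\big(1+|v|^2+g(y,v,t)\big).$$

**(A3)** *At least one of the following holds:*

*(a) the set of $t$ for which $g(\bar x(t),\lambda\dot{\bar x}(t),t)<\infty$ for some $\lambda>1$ has positive measure;*

*(b) $\varphi(\bar x(a),\cdot)$ is u.s.c. at $\bar x(b)$.*

*Then* (1.6) *holds at $\bar x$ for the unperturbed functionals $J^k$.*

Condition (A2) is automatic if $g$ does not depend on $t$. It also holds for $g=\delta(v;F(x,t))$ when the sets $F(x,t)$ are closed and convex, contain $\rho_0\mathbb B$, and are $L$-Lipschitz in $t$. In that case take $\kappa=L/\rho_0$ and $\omega=0$. Condition (A3)(a) is automatic if $g$ is real-valued.

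*Proof* By Lemma 3.1 it suffices to find polygons $x^k\to\bar x$, strongly, with nodes in $\Gamma$, such that

$$x^k(a)=\bar x(a),\qquad\limsup_k h\sum_jg(x^k_j,v^k_j,t_j)\le\int_a^bG\,dt,\tag{3.2}$$

and such that $x^k(b)=\bar x(b)$ in case (a). Steps 1–3 treat case (a).

*Step 1: a change of time that arrives early and leaves a margin.* By (A3)(a) and convexity, there are $\lambda>1$, $M_1<\infty$, and a Borel set of positive measure on which $g(\bar x(t),\lambda\dot{\bar x}(t),t)\le M_1$. Let $\chi$ be the characteristic function of this set, and let $K:=\kappa+1$. Put

$$D(t):=\int_a^te^{-K(t-s)}\chi(s)\,ds,\qquad Q(t):=e^{K(t-a)}-1.$$

For small $\alpha>0$ define

$$\mu:=\frac{\alpha D(b)}{2Q(b)}>0,\qquad\psi(t):=t-\alpha D(t)+\mu Q(t).$$

Then $\psi(a)=a$ and $b':=\psi(b)=b-\alpha D(b)/2<b$. Moreover, a.e.,

$$\dot\psi=1-\alpha\chi+K(\alpha D+\mu Q+\mu)\ge1-\alpha\chi+K\big(|\psi(t)-t|+\mu\big).\tag{3.3}$$

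The quantities $\mu$, $\psi(t)-t$, and $\dot\psi-1$ are uniformly $O(\alpha)$. So for small $\alpha$ we have $\frac12\le\dot\psi\le2$.

Define $y:=\bar x\circ\psi^{-1}$ and $\varrho:=\rho\circ\psi^{-1}$ on $[a,b']$, and extend both to $\mathbb R$ by their endpoint values. Then $|\dot y|/\varrho\in L^1(\mathbb R)$. As $\alpha\downarrow0$, we have $y\to\bar x$ uniformly on $[a,b]$ and $\|\dot y\|_2^2=\int|\dot{\bar x}|^2/\dot\psi\to\|\dot{\bar x}\|_2^2$. Hence $y\to\bar x$ strongly in $X$.

We claim that there is an integrable $H\ge0$ on $[a,b']$, with $\int_a^{b'}H\to\int_a^bG$ as $\alpha\downarrow0$, such that for a.e. $p\in[a,b']$

$$g(y(p),v,s)\le H(p)\quad\text{if }s\in[a,b],\ |s-p|\le\mu,\ |v-\dot y(p)|\le\tfrac12\mu\varrho(p).\tag{3.4}$$

Write $p=\psi(t)$, so that $|s-t|\le|\psi(t)-t|+\mu=O(\alpha)$. Put

$$u:=\frac{\dot{\bar x}(t)}{1-\alpha\chi(t)},\qquad u':=\frac u{1+\kappa|s-t|},\qquad\nu:=\frac{(1-\alpha\chi(t))(1+\kappa|s-t|)}{\dot\psi(t)}.$$

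Then $\dot y(p)=\nu u'$. By (3.3), the numerator of $\nu$ is at most $\dot\psi(t)-\mu$. Thus $\mu/2\le1-\nu=O(\alpha)$.

Any $v$ as in (3.4) can therefore be written $v=\nu u'+(1-\nu)u''$ with $|u''|\le\rho(t)$. Convexity, nonnegativity, and (A1) give

$$g(\bar x(t),v,s)\le g(\bar x(t),u',s)+(1-\nu)M.$$

Where $\chi(t)=1$, the vector $u$ is a convex combination of $\dot{\bar x}(t)$ and $\lambda\dot{\bar x}(t)$, with weight $O(\alpha)$ on the latter. Hence $g(\bar x(t),u,t)\le G(t)+O(\alpha)$ for a.e. $t$. Applying (A2) to $u$, we obtain (3.4) with

$$H(\psi(t)):=G(t)+c_\alpha\big(1+|\dot{\bar x}(t)|^2+G(t)\big),$$

where the constants $c_\alpha$ tend to $0$. Since $\dot\psi\to1$ uniformly, the claim follows.

*Step 2: choice of a shifted grid.* Fix $\alpha$, and let $0<r\le\rho(a)$. Call $p\in[a,b')$ *regular* if $\dot y(p)$ exists, (3.4) holds at $p$, and

$$\varrho(p)\ge r,\qquad\varrho(p+h)\ge r,\qquad\Big|\frac{y(p+h)-y(p)}h-\dot y(p)\Big|\le\frac{\mu r}2.$$

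Let $B_h$ consist of all other points of $[a-h,b')$. It contains $Z:=\{p\in[a,b'):\varrho(p)<r\}$. By a.e. differentiability of $y$ and continuity of translations in $L^1$, the measure of $B_h\setminus Z$ tends to $0$ as $h\to0$.

For $p\in B_h$ put

$$m_h(p):=1+\frac eh\int_p^{p+h}\frac{|\dot y|}\varrho\,dt+\Big(1+\log\frac1r\Big)\mathbf 1_{B_h\setminus Z}(p).$$

Sliding averages converge in $L^1$. So, for fixed $r$,

$$\int_{B_h}m_h\,dp\to\int_Z\Big(1+e\frac{|\dot y|}\varrho\Big)dp\quad\text{as }h\to0.$$

The right-hand side tends to $0$ as $r\downarrow0$, because $\varrho>0$. We can therefore choose $r=r_k$ so that $\Theta_k:=\int_{B_{h_k}}m_{h_k}\to0$. Note that $\Theta_k\ge h>0$.

Let $\Phi:=H$ at regular points and $\Phi:=\Theta_k^{-1/2}m_h$ on $B_h$. For $\theta\in[a-h,a)$ consider the points $p_i:=\theta+ih$, $0\le i\le I$, where $I$ is the last index with $p_I<b'$. We use the classical device of averaging over shifts. The mean of $h\sum_i\Phi(p_i)$ over $\theta$ equals $\int_{a-h}^{b'}\Phi\le\int H+\Theta_k^{1/2}$. Choosing $\theta$ at which the sum does not exceed its mean, we get

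$$h\sum_{p_i\text{ regular}}H(p_i)\le\int_a^{b'}H\,dp+\Theta_k^{1/2},\qquad T_k:=h\sum_{p_i\in B_h}m_h(p_i)\to0.\tag{3.5}$$

*Step 3: the polygon.* We construct a chain of nodes from $y(p_0)=\bar x(a)$ to $y(p_{I+1})=\bar x(b)$, where $p_{I+1}:=p_I+h$. If $p_i$ is regular, we go from $y(p_i)$ to $y(p_{i+1})$ in one *regular step*. If $p_i,\dots,p_l$ is a maximal run of points of $B_h$, we cross $[p_i,p_{l+1}]$ by the *slow steps* of Lemma 3.2.

The first point of a run is either $p_0$ or the successor of a regular point. In both cases $\varrho(p_i)\ge r$ and $p_i\in B_h\setminus Z$. By Lemma 3.2, the run takes at most $m_h(p_i)+\dots+m_h(p_l)$ steps. Thus the slow steps have total duration at most $T_k$. Since $m_h\ge1$, the parameter intervals they cross also have total length at most $T_k$.

Regular steps advance the time and the parameter by the same amount. Consequently, if the $j$th node is $y(p)$, then

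$$|a+jh-p|\le h+T_k.\tag{3.6}$$

For large $k$ the chain therefore ends before time $b$. We complete it by resting at $\bar x(b)$, for a time at most $b-b'+o(1)$, and call the resulting polygon $z^k\in X^k$.

For large $k$ we have $h+T_k\le\mu$. By (3.4) and (3.6), a regular step from $y(p_i)$ costs at most $hH(p_i)$. By (A1), every other step costs at most $hM$. Hence (3.5) gives

$$\limsup_k h\sum_jg(z^k_j,\dot z^k|_{I_j},t_j)\le\int_a^{b'}H\,dp+M(b-b').\tag{3.7}$$

By (3.6) and uniform continuity, $z^k\to y$ uniformly. Slow steps have speed at most $1$, and Jensen's inequality applies to the regular steps. So $\|\dot z^k\|_2^2\le\|\dot y\|_2^2+T_k$, and $z^k\to y$ strongly in $X$.

As $\alpha\downarrow0$, we have $y\to\bar x$ strongly, and the right-hand side of (3.7) tends to $\int G$. A diagonal choice $\alpha=\alpha_k$ proves (3.2) with both endpoints exact.

*Step 4: case (b).* Put $\bar x_\varepsilon(t):=\bar x(\min\{t,b-\varepsilon\})$. This arc satisfies (A1) with $\rho(\min\{t,b-\varepsilon\})$, and it satisfies (A2). It also satisfies (A3)(a), since it rests on $[b-\varepsilon,b]$. Its $g$-cost is at most $\int G+M\varepsilon$, and $\bar x_\varepsilon\to\bar x$ strongly.

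Steps 1–3 involve only $g$, so they apply to $\bar x_\varepsilon$. Another diagonal choice gives (3.2) with $x^k(b)\to\bar x(b)$, and (b) controls the endpoint cost. □

For autonomous problems we obtain conditions on the data alone.

**Corollary 3.4** (Mosco convergence for autonomous problems) *Let $f=g(x,v)+\delta(x;C)$, where $C$ is closed and $g\ge0$ is l.s.c. and convex in $v$. Assume one of the following:*

*(i) for each compact $S\subset C$, the function $g$ is bounded on $S\times\rho\mathbb B$ for some $\rho>0$;*

*(ii) $g$ depends on $v$ only through $|v|$, $g(\cdot,0)$ is bounded on compact subsets of $C$, and $g(x,\cdot)$ is finite near $0$ for each $x\in C$.*

*Assume further that either $g$ is real-valued, or $\varphi=\varphi_0+\delta(x_a;\Omega)$ with $\varphi_0$ real-valued and continuous and $\Omega$ closed. Then $J^k$ Mosco epi-converges to $J$.*

*Proof* Theorem 2.1 gives (1.5). Let $J[\bar x]<\infty$. Then $\bar x$ is admissible, and (A2) and (A3) hold. In case (i), (A1) holds with constant $\rho$.

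In case (ii), write $g=\gamma(x,|v|)$, put $M:=1+\sup_\Gamma g(\cdot,0)$, and define

$$\rho(t):=\max\{r\in[0,1]:\gamma(\bar x(t),r)\le M\}.$$

This function is positive and u.s.c. If $\rho(t)<r<\min\{1,|\dot{\bar x}(t)|\}$, then $\gamma(\bar x(t),r)>M$, and convexity gives $G(t)\ge|\dot{\bar x}(t)|/r$. Letting $r\downarrow\rho(t)$ and including the remaining cases, we get $|\dot{\bar x}|/\rho\le1+|\dot{\bar x}|+G$. So (A1) holds, and Theorem 3.3 applies. □

For instance, take $g=w(x)|v|^q$ with $q\ge1$ and any finite l.s.c. weight $w\ge0$, even one that is locally unbounded. Then (1.2) converges for every l.s.c. $\varphi$ and every closed $C$.

*Remark 3.5* (the conditions cannot be omitted) In each example below, $[a,b]=[0,1]$, $f_0=0$, $g=\delta(v;F(x,t))$, and $\varphi$ is an indicator fixing the initial point. Condition (L) holds, only the indicated requirement is violated, and (1.6) fails at $\bar x$.

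(i) *Positivity of $\rho$ at every point.* Let $F(x)=\{|v|\le2\sqrt{|x|}\}$ and $\bar x(t)=t^2/4$. Then $\rho(t)=t$ satisfies (A1) except that $\rho(0)=0$. The only feasible polygon is $0$. If the single set $F(0)$ is enlarged to $[-1,1]$, Theorem 3.3 applies.

(ii) *Integrability in* (A1). Let $C$ be the unit circle and $\bar x(t)=(\cos t,\sin t)$. Let $F(y)=\{|v|\le2,\ |\langle v,y\rangle|\le\varrho(y)\}$, where $\varrho=\theta^4$ at polar angles $\theta\in(0,1]$ and $\varrho=1$ elsewhere. Each feasible step changes the angle by at most $4h$. A chord of length $d$ starting at $\theta\in(0,1]$ satisfies $d^2/(2h)\le\theta^4$, so it changes the angle by at most $3\sqrt h\,\theta^2$. By induction, for small $h$ the angle never exceeds $4h+75h^{3/2}\le5h$.

(iii) *Condition* (A2). Let $0<\beta<1$, $F(x,t)=[-1,1+((x-t)^+)^\beta]$, and $\bar x(t)=t+((1-\beta)t/2)^{1/(1-\beta)}$. Feasible polygons satisfy $x_j\le t_j$. Thus Hölder dependence on time is not enough. This is a version of the causal bubbles of [5].

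(iv) *Condition* (A3). Let $F(x)=\{|v|\le1+|x|\}$ and $\bar x(t)=e^t-1$, and fix both endpoints. No polygon is feasible, because $1+|x_k|\le(1+h)^k<e$.

## 4 Upper epi-convergence with perturbations

We now turn to nonconvex integrands and moving state constraints. Let $P_kq$ be the function equal on each $I_j$ to the mean of $q$ over $I_j$. Recall that $P_kq\to q$ in $L^p$ for $q\in L^p$, $1\le p<\infty$. For $\bar x\in X$ put

$$\beta_k:=2\sqrt h\,\|\dot{\bar x}-P_k\dot{\bar x}\|_2+\max_j\int_{I_j}|\dot{\bar x}|\,dt.$$

The Cauchy–Schwarz inequality and absolute continuity of the integral give $\beta_k=o(\sqrt h)$. The next lemma uses random sampling, as in randomized methods for differential equations [17].

**Lemma 4.1** (sampling) *Let $\bar x\in X$, let $N$ be a null set, and let $w_1,w_2\ge0$ be integrable. There are $\tau_j\in I_j\setminus N$ such that $h\sum_jw_i(\tau_j)\le3\|w_i\|_1$ for $i=1,2$, and such that the points $\hat x_j:=\bar x(a)+h\sum_{i<j}\dot{\bar x}(\tau_i)$ satisfy*

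$$|\hat x_j-\bar x(t_j)|\le\beta_k\quad(j\le k),\qquad|\hat x_j-\bar x(\tau_j)|\le\beta_k\quad(j<k).$$

*Proof* Choose the $\tau_j$ independently and uniformly in $I_j$. Then $\hat x_j-\bar x(t_j)$ is a martingale whose final second moment is $h\|\dot{\bar x}-P_k\dot{\bar x}\|_2^2$. By Kolmogorov's inequality, its maximal norm exceeds $2\sqrt h\|\dot{\bar x}-P_k\dot{\bar x}\|_2$ with probability at most $1/4$. By Markov's inequality, each of the two sum estimates fails with probability at most $1/3$. Since $1/4+2/3<1$, a suitable choice exists. □

The hypotheses of the next theorem compare nearby points only with the reference arc. Inequality (4.2) is modeled on the modified one-sided Lipschitz condition of [6], and the recursion in the proof is the usual one from [7,12].

**Theorem 4.2** (upper epi-convergence with exact dynamics) *Let $\bar x$ be admissible. Suppose there are $r\in(0,1]$, a null set $N$, and nonnegative integrable functions $\ell$, $\sigma_\varepsilon$, $\omega_\varepsilon$ $(0<\varepsilon\le r)$, with $\|\sigma_\varepsilon\|_1+\|\omega_\varepsilon\|_1\to0$ as $\varepsilon\downarrow0$, that have the following property. Whenever $t\in[a,b]\setminus N$, $0<h\le\varepsilon\le r$, $|y-\bar x(t)|\le\varepsilon$, and $s\in[a,b]$ with $|s-t|\le h$, there is $v$ such that*

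$$g(y,v,s)\le G(t)+\omega_\varepsilon(t),\qquad|v-\dot{\bar x}(t)|^2\le\omega_\varepsilon(t),\tag{4.1}$$

$$\langle v-\dot{\bar x}(t),y-\bar x(t)\rangle\le\ell(t)|y-\bar x(t)|^2+\sigma_h(t).\tag{4.2}$$

*Then there are numbers $d_k\to0$ such that* (1.6) *holds at $\bar x$ for $J^k_{\eta_k}$ whenever $\eta_k\ge d_k$ for large $k$. If $C\equiv\mathbb R^n$ and $\varphi(\bar x(a),\cdot)$ is u.s.c. at $\bar x(b)$, then* (1.6) *holds at $\bar x$ for $J^k$.*

*Suppose that* (4.2) *is strengthened to*

$$|v-\dot{\bar x}(t)|\le\ell(t)|y-\bar x(t)|+\sigma_h(t).\tag{4.3}$$

*Then one can take $d_k=e^{\|\ell\|_1+1}(\beta_k+3\|\sigma_h\|_1)$. If in addition $g$ is convex in $v$ and $\ell\in L^2$, one can take*

$$d_k=e^{\|\ell\|_1}\big(h\|\ell\|_2\|\dot{\bar x}\|_2+\|\sigma_h\|_1\big).\tag{4.4}$$

*Proof* By Lemma 3.1 it suffices to find polygons $x^k\to\bar x$, strongly, that satisfy (3.2) and $\max_j|x^k_j-\bar x(t_j)|\le d_k$ for large $k$. Put

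$$S_k:=\|\sigma_h\|_1,\qquad\varepsilon_k:=(\beta_k+S_k+h)^{1/3},$$

$$w_k:=|G-P_kG|+|\ell-P_k\ell|+|\dot{\bar x}-P_k\dot{\bar x}|^2+\omega_{\varepsilon_k}.$$

Then $\|w_k\|_1\to0$. Apply Lemma 4.1 to $w_k$ and $\sigma_h$, and write $\ell_j:=\ell(\tau_j)$ and $\sigma_j:=\sigma_h(\tau_j)$. For large $k$,

$$h\sum_j\ell_j\le\Lambda:=\|\ell\|_1+1,\qquad h\sum_j\sigma_j\le3S_k,\qquad h\sum_j\omega_{\varepsilon_k}(\tau_j)\le3\|w_k\|_1\le1.$$

Start from $x_0:=\bar x(a)$. As long as $|x_j-\bar x(\tau_j)|\le\varepsilon_k$, let $v_j$ be the vector supplied by the hypothesis for $(t,y,s,\varepsilon)=(\tau_j,x_j,t_j,\varepsilon_k)$, and put $x_{j+1}:=x_j+hv_j$.

Write $\xi_j:=x_j-\hat x_j$ and $\Delta_j:=v_j-\dot{\bar x}(\tau_j)$. Then $\xi_{j+1}=\xi_j+h\Delta_j$, and $\xi_j$ differs from $x_j-\bar x(\tau_j)$ by at most $\beta_k$. Hence (4.2) gives

$$|\xi_{j+1}|^2\le(1+4h\ell_j)|\xi_j|^2+4h\ell_j\beta_k^2+2h\sigma_j+2h\beta_k|\Delta_j|+h^2|\Delta_j|^2.$$

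By (4.1), $h\sum|\Delta_j|^2\le1$. The discrete Gronwall inequality yields

$$|\xi_{j+1}|^2\le e^{4\Lambda}\big(4\Lambda\beta_k^2+6S_k+2\beta_k\sqrt{b-a}+h\big)=O(\varepsilon_k^3).$$

So $|\xi_{j+1}|+\beta_k\le\varepsilon_k$ for large $k$. The recursion thus reaches $j=k$, and we may take $d_k=\varepsilon_k$. By (4.1) and the choice of $w_k$,

$$\|\dot x^k-P_k\dot{\bar x}\|_2^2\le6\|w_k\|_1,\qquad h\sum_jg(x_j,v_j,t_j)\le\int_a^bG\,dt+3\|w_k\|_1.$$

This proves the first two assertions.

Condition (4.3) implies (4.2), since $r\le1$. It also gives $|\xi_{j+1}|+\beta_k\le(1+h\ell_j)(|\xi_j|+\beta_k)+h\sigma_j$, and the first formula for $d_k$ follows.

Finally, let $g$ be convex in $v$ and $\ell\in L^2$. The mean of an integrable vector function lies in the convex hull of its values off any null set. So there are finitely many points of $I_j\setminus N$, with convex weights, that reproduce the means over $I_j$ of

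$$\dot{\bar x},\quad G,\quad\omega_{\varepsilon_k},\quad\ell,\quad\sigma_h,\quad\ell\,|\bar x-\bar x(t_j)|.$$

Apply the hypothesis at each of these points with $(y,s)=(x_j,t_j)$, and let $v_j$ be the corresponding convex combination of the resulting vectors. Convexity and (4.1) give

$$h\,g(x_j,v_j,t_j)\le\int_{I_j}(G+\omega_{\varepsilon_k})\,dt,\qquad\int_{I_j}|v_j-P_k\dot{\bar x}|^2\,dt\le\int_{I_j}\omega_{\varepsilon_k}\,dt.$$

For $\zeta_j:=|x_j-\bar x(t_j)|$, condition (4.3) gives

$$\zeta_{j+1}\le\Big(1+\int_{I_j}\ell\Big)\zeta_j+\int_{I_j}\ell\int_{I_j}|\dot{\bar x}|+\int_{I_j}\sigma_h.$$

The middle terms sum to at most $h\|\ell\|_2\|\dot{\bar x}\|_2$. Hence $\zeta_j\le d_k$ with $d_k$ as in (4.4). Since $d_k+\beta_k\le\varepsilon_k$ for large $k$, the recursion is again well defined, and the proof is complete. □

*Remark 4.3* (the theorems of Mordukhovich and Pennanen) To recover [13, Theorem 3.3], take $g=g(v)$, $v=\dot{\bar x}(t)$, and $\ell=\sigma_\varepsilon=\omega_\varepsilon=0$. Then (4.4) gives $d_k=0$.

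To recover [13, Theorem 3.1], take $g=\delta(v;F(x,t))$, let $v$ be a point of $F(y,s)$ nearest to $\dot{\bar x}(t)$, and let $\ell$ be the Lipschitz constant. Let $\sigma_h(t)$ be the Hausdorff oscillation of $F(x,\cdot)$ on $(t-2h,t+2h)\cap[a,b]$, maximized over $x$ near the arc. This function is l.s.c. and uniformly bounded, and it tends to $0$ a.e. as $h\downarrow0$. Put $\omega_\varepsilon:=(\ell\varepsilon+\sigma_\varepsilon)^2$.

The following example shows that the order $\sqrt h$ cannot be reduced.

*Example 4.4* (an arc that needs tolerance $\sqrt h$) Let $[a,b]=[0,1]$, $n=2$, $\varphi=0$, and suppose $\liminf\eta_k/\sqrt{h_k}=0$. Choose $k_1\ge4$ and $k_{m+1}\ge3k_m$ such that

$$\eta_{k_m}<c_m/2,\qquad\text{where }c_m:=2^{-m}\sqrt{h_{k_m}}.$$

Let $\bar x(0)=0$, and let $\dot{\bar x}$ vanish outside the intervals $[2h_{k_m},3h_{k_m}]$. On the first half of the $m$th interval let $\dot{\bar x}$ be a tent function with integral $(c_m,0)$. On the second half let it be a tent function with integral $(0,c_m)$.

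Then $\|\dot{\bar x}\|_2^2=\frac{16}3\sum4^{-m}<\infty$. Also, $\dot{\bar x}$ is continuous on $(0,1]$ and takes values in the union $A$ of the coordinate axes. For $k=k_m$ the arc is constant on $[t_1,t_2]$ and on $[t_3,t_4]$, and $\bar x(t_3)-\bar x(t_2)=(c_m,c_m)$. Hence no polygon in $X^k$ satisfies

$$|x_2-\bar x(t_2)|\le\eta_k,\qquad|x_3-\bar x(t_3)|\le\eta_k,\qquad x_3-x_2\in A.\tag{4.5}$$

(i) Take $f_0=0$, $g=\delta(v;A)$, and $C(t)=\{\bar x(t)\}$. Finiteness of $J^k_{\eta_k}$ forces (4.5).

(ii) Take $f$ to be the indicator of the closed set

$$\{(\bar x(t),\dot{\bar x}(t),t):0<t\le1\}\cup(\{0\}\times\mathbb R^2\times\{0\}).$$

It satisfies (L). Finiteness of $\widetilde J^k_{\eta_k}$ forces $x_2=x_1$, and then (4.5).

In both cases $J[\bar x]=0$, while the discrete functionals are identically $\infty$ for $k=k_m$.

We can now answer the question in [13, Remark 3.2] for a class of possibly unbounded inclusions. Following the terminology of [9], call a mapping $F$ with closed graph and nonempty values *sub-Lipschitz* if for each $R$ there is $c$ such that

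$$\operatorname{dist}(v,F(y,s))\le c(1+|v|)(|y-x|+|s-t|)\quad\text{for }v\in F(x,t),\ |x|,|y|\le R.$$

**Corollary 4.5** (sharp perturbations of endpoint and state constraints) *Consider all problems* (1.1), (1.3) *with $g=\delta(v;F(x,t))$ and $F$ sub-Lipschitz.*

*(i) Relation* (1.6) *holds for $J^k_{\eta_k}$ at every admissible arc of every such problem if and only if $\liminf\eta_k/\sqrt{h_k}>0$.*

*(ii) It holds at every admissible arc of every such problem with convex-valued $F$ if and only if $\eta_k/h_k\to\infty$.*

*Proof* Conditions (4.1) and (4.3) hold with $\ell=c(1+|\dot{\bar x}|)\in L^2$, $\sigma_h=h\ell$, and $\omega_\varepsilon=4\varepsilon^2\ell^2$. Theorem 4.2 gives $d_k=o(\sqrt h)$ in general and $d_k=O(h)$ in the convex case. This proves sufficiency.

For necessity, rescale time to $[0,1]$. Example 4.4(i) settles (i). For (ii), consider $\dot x=Lx$ with $x(0)=1$ and $x(1)=e^L$. Discrete feasibility requires

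$$\eta_k\ge e^L-(1+Lh)^k=\big(\tfrac12L^2e^L+o(1)\big)h,$$

and $L>0$ is arbitrary. □

Our last theorem needs no assumption beyond those for the lower relation.

**Theorem 4.6** (a tolerance that works for all problems) *Let $\eta_k\to0$. The functionals $\widetilde J^k_{\eta_k}$ Mosco epi-converge to $J$ for every problem* (1.1) *satisfying* (L) *if and only if $\liminf\eta_k/\sqrt{h_k}>0$.*

*Proof* Necessity follows from Example 4.4(ii). For sufficiency, Theorem 2.1 gives (1.5), so it remains to prove (1.6) when $J[\bar x]<\infty$. Then $G:=f(\bar x,\dot{\bar x},\cdot)$ is integrable. Apply Lemma 4.1 with

$$w_1=w_2=w_k:=|G-P_kG|+|\dot{\bar x}-P_k\dot{\bar x}|^2,$$

and let $x^k$ be the polygon with nodes $\hat x_j$. Its velocity on $I_j$ is $\dot{\bar x}(\tau_j)$. Hence $\|\dot x^k-P_k\dot{\bar x}\|_2^2\le3\|w_k\|_1\to0$, and $x^k\to\bar x$ strongly.

For large $k$ we have $\beta_k\le\eta_k$. So $(y,\tau)=(\bar x(\tau_j),\tau_j)$ is allowed in the $j$th infimum in (1.4), and $y=\bar x(b)$ is allowed in $\varphi_{\eta_k}$. Therefore

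$$\widetilde J^k_{\eta_k}[x^k]\le\varphi(\bar x(a),\bar x(b))+h\sum_jG(\tau_j)\le J[\bar x]+3\|w_k\|_1,$$

which gives (1.6). □

*Remark 4.7* (scope of the last result) The construction in Theorem 4.6 uses neither convexity nor semicontinuity of $f$. The problem-independent choice $\eta_k=\sqrt{h_k}$ thus gives (1.6) for any Borel integrand at every arc of finite cost. This includes problems with a Lavrentiev gap and all four problems of Remark 3.5.
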